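# A short proof of convergence rates for ℓ¹-regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Gerth's convergence rate theorem for $\ell^1$-regularization with an injective, sequentially weak\*-to-weak continuous bounded linear operator and a residual exponent $p>1$. The source elements that define the rate exist because a dense convex subset of $\mathbb R^n$ is all of $\mathbb R^n$. One inequality, obtained by summing over the components, then gives the rate both for the a priori parameter choice and for the discrepancy principle. No separate estimate is derived for the residual, the tail of the minimizer, or the regularization parameter.

**Key words.** $\ell^1$-regularization, Tikhonov regularization, convergence rates, discrepancy principle

**AMS subject classifications.** 65J20, 47A52

## 1. Introduction and main theorem

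Consider the linear equation

$$Ax=y \tag{1.1}$$

with a solution $x^\dagger\in\ell^1$ and a right-hand side in a real Banach space $Y$. The available data $y^\delta\in Y$ satisfy $\|y-y^\delta\|_Y\le\delta$ for some $\delta>0$. All sequences are real and indexed by $\mathbb N=\{1,2,\dots\}$, the unit sequences are denoted by $e_k$, and $\ell^1$ is regarded as the dual of $c_0$.

ASSUMPTION 1.1. *The operator $A:\ell^1\to Y$ is linear, bounded, injective, and sequentially weak\*-to-weak continuous.*

Given $1<p<\infty$ and $\alpha>0$, let $x_\alpha^\delta$ be any minimizer of

$$T_\alpha^\delta(x):=\frac1p\|Ax-y^\delta\|_Y^p+\alpha\|x\|_{\ell^1},\qquad x\in\ell^1. \tag{1.2}$$

Minimizers are known to exist under Assumption 1.1; see [4, Section 1]. The aim is to bound their error by an *index function* of $\delta$, that is, by a continuous, strictly increasing function on $[0,\infty)$ that vanishes at zero. The operator enters this bound through the following property of its adjoint $A^*:Y^*\to\ell^\infty$, which depends on a number $\mu\in[0,1)$ and a real sequence $(\gamma_n)_{n\in\mathbb N}$.

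PROPERTY 1.2. *For every $n\in\mathbb N$ and every $\xi\in\{-1,0,1\}^n$ there is $\eta\in Y^*$ with*

(i) $[A^*\eta]_k=\xi_k$ *for* $k\le n$,

(ii) $|[A^*\eta]_k|\le\mu$ *for* $k>n$,

(iii) $\|\eta\|_{Y^*}\le\gamma_n$.

Rates for non-sparse $x^\dagger$ go back to Burger, Flemming, and Hofmann [2], whose hypothesis amounts to Property 1.2 with $\mu=0$. It was relaxed in [5, 6]. Flemming and Gerth [4] then derived Property 1.2 from Assumption 1.1. They show that the range $\mathcal R(A^*)$ is dense in $c_0$ by means of $A^{**}$ and a decomposition of $(\ell^\infty)^*$, and they construct $\eta$ by induction on $n$. Gerth and Hofmann [8] obtain the density directly but keep the induction.

From Property 1.2, the route in [4] leads to the variational inequality of [6]. For the a priori choice it continues, following [10], with a bound on the residual that is proved by a case distinction and substituted back. Gerth [7], whose Theorem 1.4 is our subject, takes Property 1.2 from [4] and estimates the head and the tail of the error separately. He also needs the residual bound and, for the discrepancy principle, a lower bound on $\alpha$. The compactness argument of [3] produces a rate function in much greater generality, but it does not give the formula (1.3) below.

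Our proof needs neither the bidual nor the induction, and none of these auxiliary bounds. Its ingredients have the following precedents.

- The existence of $\eta$ is a special case of Yamabe's theorem on simultaneous approximation and interpolation [12]. We prove this case directly, obtaining the density of $\mathcal R(A^*)$ as in [8].
- The componentwise estimate condenses the computations of [2, Lemma 5.1] and [6, Theorem 2.2]. The weights $1\pm\mu$ come from the latter.
- Maximizing over the unknown residual is a form of Young's inequality, which is used for convergence rates in [1, 9]. The final step for the discrepancy principle is that of [4, Proposition 14].

The contribution is thus the shorter argument. The statement below is [7, Theorem 1.4], together with the existence result from [4] on which it depends.

THEOREM 1.3. *Let Assumption 1.1 hold and let $1<p<\infty$.*

(a) *For each $\mu\in(0,1)$ there is a sequence $(\gamma_n)$ for which Property 1.2 holds.*

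(b) *Let $\mu\in[0,1)$ and $(\gamma_n)$ be any constants for which Property 1.2 holds. Then*

$$\varphi(t):=\inf_{n\in\mathbb N}\Big((1+\mu)\sum_{k=n+1}^\infty|x_k^\dagger|+\gamma_nt\Big) \tag{1.3}$$

*is a concave index function, and for all $\delta>0$*

$$\|x_\alpha^\delta-x^\dagger\|_{\ell^1}\le C\varphi(\delta)$$

*provided that $\alpha$ is chosen either a priori with*

$$c_1\frac{\delta^p}{\varphi(\delta)}\le\alpha\le c_2\frac{\delta^p}{\varphi(\delta)},\qquad 0<c_1\le c_2<\infty, \tag{1.4}$$

*or such that the discrepancy principle*

$$\tau_1\delta\le\|Ax_\alpha^\delta-y^\delta\|_Y\le\tau_2\delta,\qquad 1\le\tau_1\le\tau_2<\infty, \tag{1.5}$$

*is satisfied. The constant $C$ depends only on $\mu,p,c_1,c_2$ in the first case and only on $\mu,\tau_2$ in the second.*

The constants are given in (2.4) and (2.5). As in [4], the value $\tau_1=1$ is allowed. If $x_k^\dagger=0$ for all $k>n_0$, then $\varphi(\delta)\le\gamma_{n_0}\delta$ and the rate is linear.

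## 2. Proof of the main theorem

We use two textbook facts about separation. A subspace of a normed space is dense if no nonzero bounded functional annihilates it (Hahn–Banach). A convex subset of $\mathbb R^n$ other than $\mathbb R^n$ lies in a closed half-space [11, Corollary 11.5.2], and so it cannot be dense.

**The source elements.** Since $e_k\to0$ weakly\*, we have $[A^*\eta]_k=\langle\eta,Ae_k\rangle\to0$ for every $\eta\in Y^*$. Hence $\mathcal R(A^*)\subseteq c_0$. If $x\in\ell^1=c_0^*$ annihilates $\mathcal R(A^*)$, then $Ax=0$ and so $x=0$. Thus $\mathcal R(A^*)$ is dense in $c_0$.

Fix $\mu\in(0,1)$ and $n\in\mathbb N$, and consider the convex set

$$S:=\big\{([A^*\eta]_1,\dots,[A^*\eta]_n):\ \eta\in Y^*\text{ satisfies (ii)}\big\}\subseteq\mathbb R^n .$$

It is dense in $\mathbb R^n$, because every sequence $(z_1,\dots,z_n,0,0,\dots)$ is a uniform limit of elements $A^*\eta$, and these eventually satisfy (ii). Therefore $S=\mathbb R^n$. For each of the $3^n$ vectors $\xi$ choose one $\eta$ with (i) and (ii), and let $\gamma_n$ be the largest of their norms. This proves (a).

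**The rate function.** Now let $\mu$ and $(\gamma_n)$ be as in (b). Taking $\xi=(1,0,\dots,0)$ gives $1=\langle\eta,Ae_1\rangle\le\gamma_n\|Ae_1\|_Y$. So $\varphi$ is an infimum of nonnegative affine functions whose slopes are at least $1/\|Ae_1\|_Y$. It is therefore strictly increasing and concave, and hence continuous on $(0,\infty)$. Since the tails of $x^\dagger$ tend to zero, $\varphi(t)\to0=\varphi(0)$ as $t\to0$.

**The error estimate.** Write

$$x:=x_\alpha^\delta,\qquad h:=x-x^\dagger,\qquad r:=\|Ax-y^\delta\|_Y/\delta .$$

The triangle inequality and $T_\alpha^\delta(x)\le T_\alpha^\delta(x^\dagger)$ give

$$\|Ah\|_Y\le(1+r)\delta,\qquad \|x\|_{\ell^1}-\|x^\dagger\|_{\ell^1}\le\frac{\delta^p}{p\alpha}(1-r^p). \tag{2.1}$$

Fix $n$, take $\eta$ from Property 1.2 for $\xi=(\operatorname{sgn}h_1,\dots,\operatorname{sgn}h_n)$, and put $w:=A^*\eta$. For $k\le n$ we have $|x_k^\dagger|-|x_k|\le|h_k|$ and $w_kh_k=|h_k|$. For $k>n$ we have $|x_k^\dagger|-|x_k|\le2|x_k^\dagger|-|h_k|$ and $w_kh_k\ge-\mu|h_k|$. Consequently,

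$$(1-\mu)|h_k|+(1+\mu)\big(|x_k^\dagger|-|x_k|\big)\le
\begin{cases}2w_kh_k,&k\le n,\\[2pt] 2w_kh_k+2(1+\mu)|x_k^\dagger|,&k>n.\end{cases} \tag{2.2}$$

Sum over $k$. Since $\sum_kw_kh_k=\langle\eta,Ah\rangle\le\gamma_n(1+r)\delta$, the sum of the right-hand sides is at most

$$2(1+r)\Big((1+\mu)\sum_{k=n+1}^\infty|x_k^\dagger|+\gamma_n\delta\Big).$$

The left-hand sides do not depend on $n$. Taking the infimum over $n$ and using the second inequality in (2.1), we obtain, for every $\alpha>0$,

$$(1-\mu)\|h\|_{\ell^1}\le2(1+r)\varphi(\delta)+(1+\mu)\frac{\delta^p}{p\alpha}(1-r^p). \tag{2.3}$$

Under (1.5) we have $1\le r\le\tau_2$. The last term in (2.3) is then nonpositive, and the assertion holds with

$$C=\frac{2(1+\tau_2)}{1-\mu}. \tag{2.4}$$

Under (1.4) we have $\varphi(\delta)/c_2\le\delta^p/\alpha\le\varphi(\delta)/c_1$, so (2.3) gives

$$(1-\mu)\frac{\|h\|_{\ell^1}}{\varphi(\delta)}\le2+\frac{1+\mu}{pc_1}+2r-\frac{1+\mu}{pc_2}\,r^p .$$

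Because $p>1$, the right-hand side is bounded above for $r\ge0$. Its maximum is attained at $r^{p-1}=2c_2/(1+\mu)$, which gives

$$C=\frac1{1-\mu}\left(2+\frac{1+\mu}{pc_1}+\frac{2(p-1)}{p}\Big(\frac{2c_2}{1+\mu}\Big)^{1/(p-1)}\right). \tag{2.5}$$

This proves (b). ∎

REMARK 2.1. The only property of $x_\alpha^\delta$ used above, apart from (1.5) when it applies, is $T_\alpha^\delta(x_\alpha^\delta)\le T_\alpha^\delta(x^\dagger)$. The estimates therefore hold for inexact minimizers with this property as well. Inequality (2.2) is valid for every $x\in\ell^1$, and summing it recovers the variational inequality of [6]. So that inequality is implicit in the proof, but it is not assumed and no theorem about it is invoked.

## 3. Case study: a diagonal operator

We evaluate the bound for the example in [7, Section 3]. Let $(v_k)$ be an orthonormal system in a Hilbert space $Y$, and let $Ae_k=k^{-\beta}v_k$ with $\beta>0$. This operator is bounded and injective. It also satisfies $\mathcal R(A^*)\subseteq c_0$, so Assumption 1.1 holds. The elements $\eta=\sum_{k\le n}\xi_kk^\beta v_k$ verify Property 1.2 with $\mu=0$ and $\gamma_n=n^{\beta+1/2}$.

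Suppose that $|x_k^\dagger|\le k^{-\nu}$ for some $\nu>1$. Then $\sum_{k>n}|x_k^\dagger|\le n^{1-\nu}/(\nu-1)$. For $0<\delta\le1$, the choice $n=\lceil\delta^{-1/(\nu+\beta-1/2)}\rceil$ in (1.3) yields

$$\varphi(\delta)\le\Big(\frac1{\nu-1}+2^{\beta+1/2}\Big)\,\delta^{\frac{\nu-1}{\nu+\beta-1/2}},$$

which has the exponent found in [7]. For $p=2$ and $c_1=c_2=1$, formula (2.5) gives $C=4.5$. The corresponding constant in [7, Section 4] is $20.5$.

## 4. Conclusion

Under Assumption 1.1 and for $p>1$, the rate theorem rests on two facts: a dense convex subset of $\mathbb R^n$ is the whole space, and the scalar inequality (2.2) holds. Keeping the negative residual term in (2.3) makes the usual auxiliary estimates unnecessary, and both parameter choices follow from that one inequality.

## References

Numbered statements in [4, 6, 8] refer to the arXiv versions.

[1] R. I. Boţ and B. Hofmann, *An extension of the variational inequality approach for obtaining convergence rates in regularization of nonlinear ill-posed problems*, J. Integral Equations Appl., 22 (2010), pp. 369–392.

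[2] M. Burger, J. Flemming, and B. Hofmann, *Convergence rates in ℓ¹-regularization if the sparsity assumption fails*, Inverse Problems, 29 (2013), Art. Id. 025013.

[3] J. Flemming, *Existence of variational source conditions for nonlinear inverse problems in Banach spaces*, J. Inverse Ill-Posed Probl., 26 (2018), pp. 277–286; arXiv:1709.05809.

[4] J. Flemming and D. Gerth, *Injectivity and weak\*-to-weak continuity suffice for convergence rates in ℓ¹-regularization*, J. Inverse Ill-Posed Probl., 26 (2018), pp. 85–94; arXiv:1701.03460.

[5] J. Flemming and M. Hegland, *Convergence rates in ℓ¹-regularization when the basis is not smooth enough*, Appl. Anal., 94 (2015), pp. 464–476.

[6] J. Flemming, B. Hofmann, and I. Veselić, *A unified approach to convergence rates for ℓ¹-regularization and lacking sparsity*, J. Inverse Ill-Posed Probl., 24 (2016), pp. 139–148; arXiv:1506.01582.

[7] D. Gerth, *Convergence rates for ℓ¹-regularization without the help of a variational inequality*, Electron. Trans. Numer. Anal., 46 (2017), pp. 233–244.

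[8] D. Gerth and B. Hofmann, *On ℓ¹-regularization under continuity of the forward operator in weaker topologies*, arXiv:1711.08642, 2017.

[9] M. Grasmair, *Generalized Bregman distances and convergence rates for non-convex regularization methods*, Inverse Problems, 26 (2010), Art. Id. 115014.

[10] B. Hofmann and P. Mathé, *Parameter choice in Banach space regularization under variational inequalities*, Inverse Problems, 28 (2012), Art. Id. 104006.

[11] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[12] H. Yamabe, *On an extension of the Helly's theorem*, Osaka Math. J., 2 (1950), pp. 15–17.
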